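# The Limits of Recursive Feature Elimination in Kernel Machines in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far recursive feature elimination (RFE) can go beyond moderately high dimensions when the noise features are independent Gaussians. Our lower bounds cover every radial or dot-product kernel, loss, deletion criterion and stopping rule, with the same $n$ observations reused at every step. When the number of features $d$ is much larger than $n^2$, RFE is no better than marginal screening. Between $n$ and $n^2$ lies an infinite sequence of thresholds $n^{1+1/r}$, each of which is attained. RFE can be universally consistent when $d=o(n)$. When $d\ge n^{1+\epsilon}$, every version fails on a model with two relevant features that forward selection identifies from $O(\log d)$ observations.

## 1. Introduction

Many data sets record far more features than subjects, and only a few features bear on the response. The simplest way to find them is marginal screening, which examines each feature by itself [Fan and Lv, 2008]. It misses features that matter only in combination with others.

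Recursive feature elimination (RFE) is meant to catch such features. It fits a kernel machine to all the features, deletes the least useful one, and refits. Guyon et al. [2002] introduced it for data with tens of subjects and thousands of genes, and other deletion criteria followed [Rakotomamonjy, 2003; Song et al., 2012]. The usual argument for working backward is that each feature is judged in the presence of all the others [Guyon and Elisseeff, 2003].

Dasgupta, Goldberg and Kosorok [2019] proved consistency of risk-RFE, which ranks features by the regularized empirical risk. For the Gaussian kernel their bounds allow $d=O(\log n)$ features. They asked whether the method can be modified to handle many more features than observations. More recently, Zhu et al. [2025] showed that kernel ridge regression detects relevant coordinates from polynomially fewer observations than it needs for prediction. Their algorithm reweights features and draws a fresh sample in each round.

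We know of no lower bound that covers RFE as a family. The bound of Ng [2004] for rotation-invariant learners does not apply, because deletion singles out the coordinate axes. The main difficulty is that RFE uses the same data up to $d$ times, so the surviving features are an adaptively selected, dependent sample.

This paper answers the question of Dasgupta, Goldberg and Kosorok for radial and dot-product kernels. The contributions are the following.

(1) We prove that **RFE reduces to marginal screening when $d\gg n^2$**.

(2) We assign an order $r$ to each relevant feature and prove that **every RFE procedure fails once $d\ge n^{1+1/r+\epsilon}$**. Each of these exponents is attained.

(3) We show that **universal consistency ends at $d=n^{1+o(1)}$**. The counterexamples are easy for forward selection.

(4) We prove a **smoothing inequality for adaptive deletion**, from which the lower bounds follow.

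Section 2 defines the procedures and states the results, and Section 3 gives two case studies. Section 4 derives the theorems from the smoothing inequality. Section 5 is a discussion, and the Appendix proves the inequality.

## 2. Recursive feature elimination and its thresholds

### 2.1. The problem description

Let $T=\{1,\dots,d_0\}$ index the relevant features. Fix a distribution $P$ of $(X_T,Y)$ under which $X_T$ has finite moments of all orders. The other $d-d_0$ features are *noise*: independent standard normal variables, independent of $(X_T,Y)$. We observe $n$ independent copies of $(X,Y)$ and let $n,d\to\infty$.

Write $x_j\in\mathbb R^n$ for the column of feature $j$, and $y$ for the response vector. The Gram matrix of a set $S$ of features is
$$G_S=\sum_{j\in S}x_jx_j^\top,\qquad G=G_{\{1,\dots,d\}}.$$
For vectors, matrices and tensors, $|\cdot|$ is the Euclidean (Hilbert–Schmidt) norm.

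### 2.2. The feature elimination algorithm

**Algorithm 1 (general RFE).** Start with $S_d=\{1,\dots,d\}$. The *history* consists of $y$, $G$, an independent random seed, and the columns deleted so far, in order. For $k=d,d-1,\dots,1$:

STEP 1: Choose a score function $s_k:\mathbb R^n\to\mathbb R$, depending measurably on the history.

STEP 2: Delete the feature $j\in S_k$ with the smallest $s_k(x_j)$, leaving $S_{k-1}$.

Output one of the sets $S_k$, chosen by any rule.

Ties are broken by independent uniform labels attached to the columns. We suppress the labels in the notation.

*Remark 1.* A radial or dot-product kernel matrix on $S$ is a function of $G_S$. The history determines $G_{S_k}$, and removing feature $j$ changes it to $G_{S_k}-x_jx_j^\top$. Algorithm 1 therefore includes risk-RFE and the linear and non-linear criteria of Guyon et al., with any loss. It allows the kernel and the regularization to be retuned by cross-validation at each step. Keeping a score function for several steps deletes features in batches. The procedure may also know $P$ and use unlimited computation.

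### 2.3. The order of a feature

Call a bounded measurable function $\psi$ a *contrast* if $\mathbb E\,\psi(Z,y)=0$ for every response value $y$, where $Z\sim N(0,1)$.

**Definition 1.** For $j\in T$ put $U=X_{T\setminus j}$. The *order* $r_j$ is the least degree of a polynomial $Q$ such that
$$\mathbb E[\psi(X_j,Y)\,Q(U)]\ne0$$
for some contrast $\psi$. Define $\bar r_j$ in the same way with $Q(A^\top U)$ in place of $Q(U)$, where $A=\mathbb E[U\phi(X_j,Y)^\top]$ and $\phi$ may be any bounded vector-valued function. Either number is infinite if there is no such polynomial.

*Remark 2.* We have $r_j\ge1$ exactly when $X_j$ is standard normal and independent of $Y$. In that case $r_j$ is the first degree at which the moments of $U$ given $(X_j,Y)$ differ from those given $Y$. Always $r_j\le\bar r_j$. Equality holds if $r_j\le1$, by taking $\phi=\psi$. It also holds if $\mathbb E[U\mid Y]$ is not confined to a proper linear subspace, since $A$ can then be chosen invertible. The definition is in the spirit of the generative exponent of Damian et al. [2024], and the use of $A$ comes from inverse regression [Li, 1991].

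### 2.4. Heuristics on the thresholds

Suppose that $Y$ is correlated with $X_2$. Then $Gy/n$ estimates a multiple of $x_2$, with noise of variance about $d/n$ in each entry. If $X_1$ is tied to $X_2^r$ and to no lower power, one must correlate it with the $r$th power of this estimate. The resulting statistic has variance about $(d/n)^r/n$, which is small when $d\ll n^{1+1/r}$. We show that adaptive deletion cannot improve on this exponent.

### 2.5. Main results

Fix $\rho\in(0,1)$ and put $m=\lfloor\rho d\rfloor$. No constant below depends on the procedure.

**Theorem 1.** *For every RFE procedure there is a random set $\Omega^0$ of columns, generated from $y$ and from randomness independent of the relevant features and the response, such that*
$$\bigl|\mathbb P(T\subseteq S_m)-\mathbb P(x_j\in\Omega^0\text{ for all }j\in T)\bigr|\le Cn/\sqrt d .$$
*A new noise column lies in $\Omega^0$ with probability at most $\rho+Cn/\sqrt d$. The constant $C$ depends only on $P$ and $\rho$.*

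Thus, when $d/n^2\to\infty$, a marginal test of level $\rho+o(1)$ retains the relevant features as often as RFE does.

**Theorem 2.** *Let $r\ge1$ be an integer and $\epsilon>0$. If $r_j\ge r$ for some $j\in T$ and $d\ge n^{1+1/r+\epsilon}$, then every RFE procedure satisfies*
$$\mathbb P(T\subseteq S_m)\le\rho+Cn^{-\epsilon/2},$$
*where $C$ depends only on $P,\rho,r,\epsilon$. In particular, its output equals $T$ with probability tending to $0$.*

The last statement follows because $\rho$ is arbitrary.

**Theorem 3.**

1. *Let $r\ge1$ be an integer and $\epsilon>0$. If $\bar r_j\le r$ for all $j\in T$ and $d\le n^{1+1/r-\epsilon}$, then some RFE procedure has $\mathbb P(S_{d_0}=T)\to1$.*
2. *If $d=o(n)$, a single RFE procedure has $\mathbb P(S_{d_0}=T)\to1$ for every $P$ such that $Y$ is bounded and $\mathbb E[Y\mid X_T]\ne\mathbb E[Y\mid X_{T\setminus j}]$ for all $j\in T$.*

*Remark 3.* If $\max_jr_j=\max_j\bar r_j=r$ with $1\le r<\infty$, the critical dimension is $n^{1+1/r+o(1)}$. In both parts of Theorem 3 a constant gap separates the scores of relevant and noise features, so a threshold inside the gap stops the procedure at $T$.

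The proofs are given in Section 4.

## 3. Case studies

### 3.1. Case Study 1: Linear regression with a suppressor variable

Let $X_1$ and $Y$ be independent standard normal variables and let $X_2=(X_1+Y)/\sqrt2$. Then $Y=\sqrt2X_2-X_1$ is a noiseless linear model with a well-conditioned design. Here $r_2=0$ and $r_1=1$. Some RFE procedure succeeds for $d\le n^{2-\epsilon}$, and by Theorem 1 all of them fail when $d/n^2\to\infty$.

### 3.2. Case Study 2: Classification with two independent features

Fix $r\ge1$. On $[-1,1]$, let $w$ be the orthogonal polynomial of degree $r$ for the standard normal weight on that interval, scaled so that $|w|\le1$. Put $w=0$ elsewhere. Then $\mathbb E[w(Z)Z^k]$ vanishes for $k<r$ but not for $k=r$. Let all features be independent standard normal variables, and let $Y\in\{-1,1\}$ satisfy
$$\mathbb E[Y\mid X]=\tfrac12\operatorname{sign}(X_2)+\tfrac12\operatorname{sign}(X_1)\,w(X_2).$$
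Then $X_1$ is independent of $Y$. Given $(X_1,Y)$, the density of $X_2$ relative to $N(0,1)$ is
$$1+\tfrac Y2\operatorname{sign}(t)+\tfrac Y2\operatorname{sign}(X_1)\,w(t).$$
Hence $r_2=0$ and $r_1=\bar r_1=r$, and the critical dimension is $n^{1+1/r+o(1)}$.

A forward search is much more effective. First maximize the sample mean of $Y\operatorname{sign}(X_j)$ over $j$, obtaining $\hat\jmath$. Then maximize the sample mean of $Y\operatorname{sign}(X_j)w(X_{\hat\jmath})$ over $j\ne\hat\jmath$. At each stage the correct feature has positive mean and the others have mean zero, so Hoeffding's inequality shows that $n=O(\log d)$ suffices. Taking $r>1/\epsilon$ gives the following.

**Corollary 4.** *For every $\epsilon>0$ there is a classification problem with independent standard normal features, two of them relevant, such that forward selection succeeds with $O(\log d)$ observations and every RFE procedure fails when $d\ge n^{1+\epsilon}$.*

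## 4. Theoretical results

### 4.1. Additional results

Let $M$ be a symmetric matrix. The *noise run with offset $M$* applies the first $d-m$ steps of the procedure to the noise columns alone, with $G$ replaced by $M+\sum_{j\notin T}x_jx_j^\top$. Scores are extended arbitrarily to histories that cannot occur in a real run. The *survival set* $\Omega(M)$ consists of all columns that would have outranked the deleted column at every step. It is a function of the final history. Induction over the steps gives
$$T\subseteq S_m\iff x_j\in\Omega(G_T)\ \text{ for all }j\in T.\tag{1}$$
For fixed $M$ and $y$, and a new noise column $x$, exchangeability gives
$$\mathbb P\bigl(x\in\Omega(M+xx^\top)\bigr)=\frac{m-d_0+1}{d-d_0+1}\le\rho.\tag{2}$$

For a subspace $V\subseteq\mathbb R^n$, let $E_V$ be the space of symmetric matrices that vanish, as bilinear forms, on $V^\perp\times V^\perp$.

**Proposition 5.** *Fix $\eta>0$ and an integer $L\ge1$. There is a constant $C=C(\rho,\eta,L,d_0)$ such that the following holds for all large $d$. Fix a procedure, $y$, a symmetric matrix $M$, and a subspace $V$ with $n\dim V\le d^{1-10\eta}$. Let $\varphi\in[0,1]$ be a function of the final history, and let $f(M)$ be its expectation in the noise run with offset $M$. Then there are tensors $F_s\in E_V^{\otimes s}$ with $|F_s|\le Cd^{-s/2}$ and*
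$$\Bigl|f(M+h)-\sum_{s=0}^{L-1}\langle F_s,h^{\otimes s}\rangle\Bigr|\le Cd^{-L/2}(1+|h|^L)\qquad\text{for all }h\in E_V .$$

See the Appendix for the proof. These are the bounds one would have if $h$ were observed in independent Gaussian noise of variance proportional to $d$. That random summands can hide a perturbation of an exact sum is the idea of noiseless privacy [Bhaskar et al., 2011]. Here the observer also removes and inspects most of the summands, choosing them by their values after seeing the sum.

### 4.2. Proof of Theorem 1

We may assume that $d\ge n^2$ and that $d$ is large. Put $\Omega^0=\Omega(0)$. Condition on $y$ and the relevant columns, and let $\varphi$ indicate that all these columns lie in the survival set. Apply Proposition 5 with $M=0$, $L=1$ and $V$ their span:
$$|f(G_T)-f(0)|\le C(1+|G_T|)/\sqrt d.$$
Since $\mathbb E|G_T|\le n\,\mathbb E|X_T|^2$, the first claim follows from (1). The same comparison of the offsets $xx^\top$ and $0$, together with (2), gives the second. ∎

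### 4.3. Proof of Theorem 2

Assume that $r_1\ge r$. Condition on $(x_1,y)$ and put $f(M)=\mathbb P(x_1\in\Omega(M)\mid x_1,y)$. Let $\lambda_i^1$ be the law of $X_{T\setminus1}$ in observation $i$ given $(X_{i1},Y_i)$, and let $\lambda_i^0$ be its law given $Y_i$ alone. By Remark 2, $\Delta_i=\lambda_i^1-\lambda_i^0$ annihilates polynomials of degree less than $r$.

For $t\in[0,1]$, let the matrix $U$ have conditionally independent rows $u_i\sim\lambda_i^0+t\Delta_i$, and put $M=x_1x_1^\top+UU^\top$. Write $\mathbb E_t$ for expectation over $(x_1,y,U)$. Unconditionally each row has the law of $X_{T\setminus1}$, so its moments do not depend on $t$.

By (1), $\mathbb P(T\subseteq S_m)\le\mathbb E_1f(M)$. At $t=0$ the column $x_1$ is standard normal and independent of $(U,y)$, so (2) gives $\mathbb E_0f(M)\le\rho$. It remains to bound the derivative in $t$.

Replacing $u_i$ by $u=u_i+v$ changes $M$ by $h_i+k_i$, where
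$$h_i=e_i(Uv)^\top+(Uv)e_i^\top,\qquad k_i=|v|^2e_ie_i^\top .$$
Therefore
$$\frac{d}{dt}\mathbb E_tf(M)=\mathbb E_t\sum_i\int f(M+h_i)\,\Delta_i(du)+\mathbb E_t\sum_i\int\bigl[f(M+h_i+k_i)-f(M+h_i)\bigr]\Delta_i(du).\tag{3}$$
We expand both sums by Proposition 5. All subspaces used have dimension $O(n^{1/r})$, so the proposition applies with some $\eta=\eta(r,\epsilon)$. The remainders contribute $O(n(n/d)^{L/2})$, which is $O(n^{-\epsilon/2})$ for $L=2r$.

*The first sum.* Take $V$ to be the column space of $U$, so that every $h_i$ lies in $E_V$. The term of order $s$ is $\langle F_s,\sum_i\int h_i^{\otimes s}d\Delta_i\rangle$, and it vanishes for $s<r$.

The matrix $h_i$ is the image of $e_iv^\top$ under the map $W\mapsto WU^\top+UW^\top$, whose norm is at most $2|U|$. For $s\ge1$ the tensors $\int(e_iv^\top)^{\otimes s}d\Delta_i$ are orthogonal for distinct $i$. Hence
$$\mathbb E_t\Bigl|\sum_i\int h_i^{\otimes s}d\Delta_i\Bigr|\le\mathbb E_t\Bigl[(2|U|)^s\Bigl(\sum_i\Bigl(\int|v|^s\,d|\Delta_i|\Bigr)^2\Bigr)^{1/2}\Bigr]\le Cn^{(s+1)/2}.$$
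Each term with $s\ge r$ thus contributes at most $C\sqrt n\,(n/d)^{s/2}\le Cn^{-\epsilon/2}$.

*The second sum.* Put $q=\lfloor n^{1/r}\rfloor$ and split the observations into at most $2n/q$ groups of size at most $q$. For a group $I$, take $V$ to be spanned by the columns of $U$ and the vectors $e_i$, $i\in I$.

Expand $(h_i+k_i)^{\otimes s}-h_i^{\otimes s}$ into tensor products, each with some number $l\ge1$ of factors $k_i$. Such a product has degree $s+l$ in $u$, so its integral vanishes unless $s+l\ge r$. For a fixed arrangement of the factors, the integrals for distinct $i$ are orthogonal, because of the factor $e_ie_i^\top$. Their sum over $I$ therefore has expected norm at most $C\sqrt q\,n^{(s-l)/2}$. All groups together contribute at most
$$C\,\frac nq\,\sqrt q\;n^{(s-l)/2}d^{-s/2}\le Cn^{[\,1-(l-1)-(s+1)/r-s\epsilon\,]/2}\le Cn^{[\,1-(s+l)/r-s\epsilon\,]/2}\le Cn^{-\epsilon/2}.$$
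Integrating (3) over $t$ completes the proof. ∎

### 4.4. Proof of Theorem 3

(1) We may assume that $\epsilon\le1/r$. Split the observations into halves $I_1,I_2$. For each $j\in T$ take $\phi,\psi,Q,A$ attaining $\bar r_j$. For a column $x$ with entries $x(i)$, define
$$\hat u_i=\frac1{|I_1|}\sum_{i'\in I_1}(G-xx^\top)_{ii'}\,\phi(x(i'),y_{i'}),\qquad\Gamma_j(x)=\frac1{|I_2|}\sum_{i\in I_2}\psi(x(i),y_i)\,Q(\hat u_i).$$
Use the score $\max_j|\Gamma_j(x)|$ at every step.

Let $x$ be one of the $d$ columns, and condition on the first half. The summands of $\Gamma_j(x)$ are then independent and identically distributed. Each $\hat u_i$ is a linear function of the relevant features of observation $i$, plus an independent centered Gaussian vector $\xi$. The linear coefficients have bounded moments, and the trace of the covariance of $\xi$ is $O(d/n)$ in every $L^p$.

The Marcinkiewicz–Zygmund inequality shows that $\Gamma_j(x)$ deviates from its conditional mean by
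$$O\bigl((1+d/n)^{r/2}n^{-1/2}\bigr)=O(n^{-\epsilon/2})$$
in every $L^p$. By a union bound, the deviation is $o_P(1)$ uniformly over the columns.

For a noise column the conditional mean is zero, since $\psi$ is a contrast. For $x=x_j$ it is $\mathbb E[\psi(X_j,Y)\bar Q(\hat A^\top U)]$, with $\hat A=A+O_P(n^{-1/2})$ and $\bar Q(\cdot)=\mathbb E_\xi Q(\cdot+\xi)$ held fixed. The coefficients of $\bar Q$ are $o_P(\sqrt n)$, so replacing $\hat A$ by $A$ costs $o_P(1)$. The polynomial $\bar Q-Q$ has degree less than $\bar r_j$ and then contributes nothing. Thus $\Gamma_j(x_j)$ converges to a nonzero constant.

(2) Put $k=\lfloor(n/d)^{1/8}\rfloor$. Let $\mathcal F_S$ consist of the functions $g(AX_S)$, where $A$ has $k$ rows, $|A|\le k$, and $g$ has norm at most $k$ in the reproducing kernel Hilbert space of $e^{-|u-u'|^2/2}$ on $\mathbb R^k$. The least empirical squared error $\hat{\mathcal R}(S)$ over $\mathcal F_S$ is invariant under rotations of the features in $S$, so it is a function of $(G_S,y)$. Give feature $j$ the score $\hat{\mathcal R}(S\setminus j)$.

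Each $g$ is bounded by $k$ and is $k$-Lipschitz. For fixed $A$, the Rademacher bound for a kernel ball and McDiarmid's inequality control the difference between empirical and true risk, uniformly in $g$. It is at most $Ck^2\sqrt{(1+t)/n}$ with probability at least $1-e^{-t}$.

Take a $k^{-3}$-net of the matrices $A$, of size at most $(3k^4)^{kd}$. The sample second moment matrix has operator norm $O_P(1)$, so passing to the net changes the risks by $O_P(1/k)$. Since $k^5(d/n)\log k\to0$, the empirical risks converge uniformly over all the classes $\mathcal F_S$.

The Gaussian kernel space is dense in $L^2$ [Steinwart and Christmann, 2008, Theorem 4.63]. Hence $\hat{\mathcal R}(S)$ tends to the Bayes risk uniformly over $S\supseteq T$. If $S$ omits a relevant feature, $\hat{\mathcal R}(S)$ exceeds the Bayes risk by at least a fixed positive amount, up to $o_P(1)$. All noise features are therefore deleted first. ∎

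## 5. Discussion

The results locate where backward elimination loses its advantage. It can find any relevant feature when $d=o(n)$. It loses features of order $r$ beyond $d=n^{1+1/r}$, and past $n^2$ it does no better than a marginal test. Case Study 2 shows that the obstacle is neither a lack of information nor a lack of computing time. A backward procedure sees a strong feature only through a sum in which it has the same weight as every surviving noise feature. Forward steps and reweighting, as in Zhu et al. [2025], are not subject to this restriction.

Two questions remain open. First, our bounds need not meet when $r_j<\bar r_j$. For $Y=\operatorname{sign}(X_1X_2X_3)$ they place the critical dimension between $n$ and $n^{3/2}$. Second, the proof uses Gaussian noise features and kernels that are functions of the Gram matrix. It does not cover the $\chi^2$ kernel, or columns rescaled by their sample standard deviations.

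## Appendix: Proof of Proposition 5

Given the history, each surviving noise column is a Gaussian vector restricted to an arbitrary set. We replace its law by one that has the same low moments and a genuine Gaussian component. The error is dominated by an average of translates whose weights do not depend on the sets. This allows it to be integrated over all histories.

### A.1. Notation and preliminary estimates

Write $E=E_V$, $q=\dim V$ and $N=\dim E\le nq\le d^{1-10\eta}$. We may assume that $q\ge1$. Let $\Pi$ be the projection onto $V$ and $\gamma$ the standard Gaussian measure on $V$. Decompose each noise column as $x_j=g_j+b_j$, with $g_j\in V$ and $b_j\in V^\perp$. Then $x_jx_j^\top=\Phi_j(g_j)+\Pi+b_jb_j^\top$, where
$$\Phi_j(g)=gg^\top-\Pi+gb_j^\top+b_jg^\top\in E .$$
In convolutions and Fourier transforms, a measure for $g_j$ is identified with its image under $\Phi_j$. For $\theta\in E$ and a set $A$ of noise indices, put
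$$v_j(\theta)=\operatorname{Var}_\gamma\langle\theta,\Phi_j\rangle=2|\Pi\theta\Pi|^2+4|\Pi\theta b_j|^2,\qquad v_A=\sum_{j\in A}v_j,\qquad a=|A|.$$
We use the scales
$$R=d^{\eta},\qquad\theta_0=d^{-3\eta},\qquad w_0=d^{1-4\eta},\qquad a_0=d^{1-9\eta}.$$
Throughout, $d$ is large, and $c,C$ are positive constants depending only on the fixed parameters.

A nonzero polynomial $F$ of degree at most $k$ in Gaussian variables satisfies
$$\mathbb P\bigl(|F|\le\tau\,\mathbb E|F|\bigr)\le Ck\,\tau^{1/k}\tag{4}$$
with an absolute constant $C$ [Carbery and Wright, 2001, Theorem 8]. If $Q$ is a centered real quadratic polynomial in standard Gaussian variables, with variance $v$, diagonalization gives
$$|\mathbb Ee^{\mathrm iQ}|\le(1+2v)^{-1/4},\qquad\mathbb E|Q|^K\le C_Kv^{K/2},\qquad\mathbb Ee^{Q}\le e^{Cv}.\tag{5}$$
The last bound requires the quadratic part to have operator norm at most $1/4$.

**Lemma 6.** *Fix $\beta>0$. With probability at least $1-d^{-L}$ over $(b_j)$:*

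1. *For every nonempty $A$, we have $v_A(\theta)\le C(n+a\log d)|\theta|^2$ and $\operatorname{tr}v_A\le Canq\log d$.*
2. *For every $\theta$, all but at most $\beta d/2$ indices satisfy $v_j(\theta)\ge c|\theta|^2$.*
3. *If $|J|\ge\beta d$, the eigenvalues of $\sum_Jb_jb_j^\top$ on $V^\perp$ lie in $[cd,Cd]$.*

*Proof.* The matrix with columns $b_j$, $j\in A$, has operator norm above $\sqrt n+\sqrt a+t$ with probability at most $e^{-t^2/2}$. A union bound with $t^2=Ca\log d$ gives part 1. Taking all indices and $t=\sqrt d$ gives the upper bound in part 3.

For a unit vector $\theta$ we have $\mathbb Ev_j(\theta)=2$. By (4), the probability that at least $\beta d/2$ indices have $v_j(\theta)\le\tau$ is at most $2^d(C\sqrt\tau)^{\beta d/2}\le e^{-d}$, for a small constant $\tau$. By part 1 each $\sqrt{v_j}$ is $\sqrt d$-Lipschitz. A union bound over a $1/d$-net, of size $(3d)^N=e^{o(d)}$, gives part 2. Taking $\theta=ee'^\top+e'e^\top$, with unit vectors $e\in V$ and $e'\in V^\perp$, gives the lower bound in part 3. ∎

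From now on we fix the seed, the tie-breaking labels, and vectors $(b_j)$ that satisfy Lemma 6 for the finitely many constants $\beta$ used below.

For $|J|\ge\beta d$, let $\omega_J$ be the density of $\sum_J\Phi_j(g_j)$ when the $g_j$ are independent with law $\gamma$. This is a translate of a Wishart law conditioned on its $V^\perp$ block:
$$\omega_J(u)\propto\det(W+u)^{\alpha}\,e^{-\operatorname{tr}u/2}\,\mathbf 1\{W+u\succ0\},\qquad W=|J|\Pi+\sum_Jb_jb_j^\top,\quad\alpha=\frac{|J|-n-1}2 .$$

**Lemma 7.** *There is $c_1\in(0,1)$, depending on $\beta$, such that:*

1. *On the complex ball $|u|\le4c_1d$, the function $\log\omega_J$ is holomorphic. For $s\ge1$ its $s$th derivative, evaluated on unit vectors, is at most $C_sd^{1-s}$.*
2. *$|\omega_J(u+\mathrm iw)|\le\omega_J(u)e^{C|w|^2/d}$ for real $u,w$ with $|u|,|w|\le2c_1d$.*
3. *For real $u$ we have $\omega_J(u)\le C$, and $\omega_J(u)\le e^{-cd}$ if $|u|\ge c_1d/2$.*
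4. *For $1\le a\le a_0$ there is $m_A\in E$, not depending on $J$, such that $\omega_J(u)\le C^a\omega_{J\cup A}(u+m_A)$ whenever $J\cap A=\emptyset$ and $|u|\le c_1d$.*

*Proof.* Choose $c_1$ so that $W\succeq8c_1d\,I$. Differentiating the log-determinant gives part 1. Part 2 follows from Taylor's formula, whose linear term is imaginary.

The gradient of $\log\omega_J$ at $0$ is $-(n+1)\Pi/(2|J|)$, which has norm $o(1)$. On the real ball the Hessian is at most $-c/d$. By concavity, $\omega_J(u)\le\omega_J(0)e^{-cd}$ for $|u|\ge c_1d/2$, so the mode has norm less than $c_1d/2$. Within distance $\sqrt d$ of the mode, the density is at least a constant times its maximum. That ball has volume at least one, which proves part 3.

For part 4 put $H=\sum_A\Phi_j(g_j)$. Since $\mathbb E|H|^2=\operatorname{tr}v_A\le ad/2$, the event $\mathcal E=\{|H|^2\le ad\}$ has probability at least $1/2$. Let $m_A=\mathbb E[H\mid\mathcal E]$. Part 1 and Jensen's inequality give
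$$\omega_{J\cup A}(u+m_A)\ge\tfrac12\,\mathbb E[\omega_J(u+m_A-H)\mid\mathcal E]\ge\tfrac12\,\omega_J(u)e^{-Ca}.\qquad∎$$

For a finite signed measure or density $p$ on $E$, define its low-frequency part by
$$p^\circ(u)=(2\pi)^{-N}\int_{|\theta|\le\theta_0}e^{-\mathrm i\langle\theta,u\rangle}\hat p(\theta)\,d\theta .$$
It is entire, and $|p^\circ(u+\mathrm iw)|$ is at most $e^{\theta_0|w|}$ times the total variation of $p$.

**Lemma 8.** *Fix $\kappa,\beta\in(0,1)$ and let $|J|\ge\beta d$.*

1. *If $\mu_j\le\gamma/\kappa$ are probability measures, their convolution over $J$ has a continuous density $p$, and $|p-p^\circ|\le e^{-c\theta_0^2d}$ on $E$.*
2. *For real $u,w$ with $|w|\le w_0$,*
$$|\omega_J^\circ(u+\mathrm iw)|\le\mathbf 1\{|u|\le c_1d\}\,\omega_J(u)e^{C|w|^2/d}+e^{-c\theta_0^2d}.$$

*Proof.* Let $Q=\langle\theta,\Phi_j\rangle$ and $v=v_j(\theta)>0$. The Fejér kernel of order $k$ is at least $k/2$ within distance $1/k$ of $2\pi\mathbb Z$. By (5), for every real $t$,
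$$\gamma\bigl(\operatorname{dist}(Q-t,2\pi\mathbb Z)\le1/k\bigr)\le\frac2k\sum_{|l|<k}(1+2l^2v)^{-1/4}\le\frac\kappa2$$
when $k=\lceil C/\min(1,\sqrt v)\rceil$. This event has $\mu_j$-probability at most $1/2$, so $|\hat\mu_j(\theta)|\le1-c\min(1,v)$.

Set aside disjoint sets $J_1,J_2\subset J$ of size $\lceil\beta'd\rceil$, where $\beta'\le\beta/10$. By Lemma 6, the product of the remaining $|\hat\mu_j|$ is at most $\exp(-c_0d\min(1,|\theta|^2))$, with $c_0$ independent of $\beta'$. This handles the frequencies $\theta_0<|\theta|\le1$.

The convolutions over $J_1$ and $J_2$ have densities bounded by $C\kappa^{-\beta'd}$, by Lemma 7. Plancherel's theorem gives $(2\pi)^{-N}\int\prod_{J_1\cup J_2}|\hat\mu_j|\le C\kappa^{-\beta'd}$. For a small constant $\beta'$, the frequencies $|\theta|>1$ therefore contribute at most $e^{-c_0d/2}$. This proves part 1.

For part 2 we may assume that $w\ne0$. Let $F=\omega_J^\circ-\omega_J$ if $|u|\le c_1d$, and $F=\omega_J^\circ$ otherwise. Consider $\zeta\mapsto F(u+\zeta w/|w|)$ on the upper half-disc of radius $\theta_0d$. It is holomorphic and bounded by $e^{C\theta_0^2d}$. On the diameter it is bounded by $e^{-c\theta_0^2d}$, by part 1 and Lemma 7. The harmonic measure of the arc, seen from $\mathrm i|w|$, is $O(w_0/(\theta_0d))=o(1)$. Subharmonicity of $\log|F|$ gives $|F(u+\mathrm iw)|\le e^{-c\theta_0^2d/2}$. Now apply part 2 of Lemma 7. ∎

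### A.2. Extracting a Gaussian component

Splitting off a smooth component is a standard device in local limit theorems [see Bally et al., 2018]. A Gaussian measure restricted to an arbitrary set need not have one, but its low moments do not rule one out.

**Lemma 9.** *Fix $\kappa\in(0,1)$ and $K\ge1$. There is $c_*>0$, independent of $q$, with the following property. For every probability measure $\mu\le\gamma/\kappa$, some probability measure $\tilde\mu$ with $c_*\gamma\le\tilde\mu\le2\gamma/\kappa$ has the same moments up to degree $2K$.*

*Proof.* The moment vectors of all measures between $c_*\gamma$ and $2\gamma/\kappa$ form a compact convex set. If it misses the moment vector of $\mu$, there is a polynomial $F$ of degree at most $2K$ with $\int|F|\,d\gamma=1$ and
$$\int F\,d\mu>\frac2\kappa\int F_+\,d\gamma-c_*\int F_-\,d\gamma\ge2\int F_+\,d\mu-c_* .$$
This says that $\int|F|\,d\mu<c_*$. By (4), however, $\gamma(|F|\le\tau)\le\kappa/2$ for some $\tau=\tau(\kappa,K)\in(0,1)$, so $\int|F|\,d\mu\ge\tau/2$. Taking $c_*=\tau/2$ gives a contradiction. ∎

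To make the choice measurable, we take the $\tilde\mu$ whose density has least $L^2(\gamma)$ norm.

**Lemma 10.** *Fix $\kappa\in(0,1)$ and $L'\ge1$. There are a constant $\beta>0$ and a positive measure $\pi$ on $E$, of mass at most $d^{-L'}$, with the following property. Let $|J|\ge\rho d/4$, and let $p$ be the density of the convolution of any probability measures $\mu_j\le\gamma/\kappa$, $j\in J$. Then there is a sub-probability mixture $\tilde p$ of translates of densities $\omega_{J_0}$, with $|J_0|\ge\beta d$, such that*
$$|p-\tilde p|\le\tilde p*\pi+e^{-a_0}\qquad\text{everywhere on }E.$$
*The measure $\pi$ does not depend on $J$ or on the $\mu_j$.*

*Proof.* Choose an integer $K\ge(L'+2)/\eta$. Take $\tilde\mu_j$ from Lemma 9 and put $\sigma_j=\mu_j-\tilde\mu_j$. Then $|\sigma_j|\le2\gamma/\kappa$, and $\sigma_j$ annihilates polynomials of degree at most $2K$. With set subscripts denoting convolutions,
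$$p^\circ=\sum_{A\subseteq J}\sigma_A*\tilde\mu_{J\setminus A}^{\,\circ}.\tag{6}$$

*Large sets.* Taylor's formula and (5) give $|\hat\sigma_j(\theta)|\le Cv_j(\theta)^{K/2}$. If $a>a_0$ and $|\theta|\le\theta_0$, the arithmetic–geometric mean inequality and Lemma 6 give
$$\prod_Av_j(\theta)\le(C\theta_0^2\log d)^a\le d^{-4\eta a}.$$
The terms of (6) with $a>a_0$ therefore total at most $\sum_{a>a_0}(Cd^{1-2\eta K})^a\le d^{-a_0}$.

*The mixture.* Each $\tilde\mu_j$ is a mixture that chooses $\gamma$ with probability $c_*$. For $a\le a_0$, let $J_0$ be the set of indices in $J\setminus A$ that choose $\gamma$. With $\beta=c_*\rho/16$, we have $|J_0|\ge\beta d$ except with probability $e^{-cd}$. Apart from that exceptional mass, $\tilde\mu_{J\setminus A}$ is a mixture of translates of the $\omega_{J_0}$. Define $\tilde p$ to be this mixture for $A=\emptyset$. By Lemma 8 it is within $e^{-c\theta_0^2d}$ of the term $A=\emptyset$ of (6).

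*Small sets.* Let $1\le a\le a_0$ and $\omega=\omega_{J_0}$. Take independent $g_j'\sim\gamma$. For $\zeta\in\mathbb C^A$ with $|\zeta_j|<2R$, use Mehler's interpolation to define
$$H=\sum_{j\in A}\Phi_j\Bigl(\zeta_jg_j+\sqrt{1-\zeta_j^2}\,g_j'\Bigr),\qquad\Psi(\zeta)=\mathbb E_{g'}\int\omega^\circ(u-H)\prod_A\sigma_j(dg_j).$$
Here $\Phi_j$ is extended as a complex polynomial. The integral converges uniformly because $\theta_0R^2=o(1)$. Since $g_j'$ is symmetric, $\Psi$ does not depend on the square roots chosen, and it is holomorphic.

The $k$th derivative of the integrand at $\zeta_j=0$ is a polynomial of degree at most $k$ in $g_j$. Hence $\Psi(\zeta)/\prod_j\zeta_j^K$ is holomorphic. Cauchy's formula on the torus $|\zeta_j|=R$ gives
$$|\sigma_A*\omega^\circ(u)|=|\Psi(1,\dots,1)|\le(CR^{-K})^a\,\mathbb E|\omega^\circ(u-H)|.\tag{7}$$
On the right, all $g_j,g_j'$ have law $\gamma$ and $\zeta$ is uniform on the torus. The law of $H$ now depends only on $A$ and $(b_j)$.

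Put $w=\operatorname{Im}H$. Given $\zeta$, the variable $\langle\theta,w\rangle$ is a centered quadratic polynomial. Its variance is at most $CR^4v_A(\theta)$, and its quadratic part has operator norm at most $CR^2|\theta|$. By (5),
$$\mathbb Ee^{\langle\theta,w\rangle}\le e^{CR^4v_A(\theta)}\qquad\text{for }|\theta|\le4\theta_0.\tag{8}$$
Applying (8) on a $1/2$-net of the unit sphere gives
$$\mathbb E\bigl[e^{\theta_0|w|};\,|w|>w_0\bigr]\le e^{-\theta_0w_0}\,5^N e^{C(n+a_0\log d)}\le\exp(-d^{1-7\eta}/2).\tag{9}$$

Next let $C_0$ be the constant multiplying $|w|^2/d$ in Lemma 8, and let $\Theta\sim N(0,2C_0d^{-1}I_E)$. Then $e^{C_0|w|^2/d}=\mathbb E_\Theta e^{\langle\Theta,w\rangle}$. If $|w|\le w_0$, at least half of this expectation comes from $|\Theta|\le\theta_0$, because $w_0/d$ and $\sqrt{N/d}$ are both $o(\theta_0)$. By Lemma 6, the quadratic form $R^4v_A/d$ has operator norm $o(1)$ and trace $o(a)$. So (8) gives
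$$\mathbb E\bigl[e^{C_0|w|^2/d};\,|w|\le w_0\bigr]\le2\,\mathbb E_\Theta e^{CR^4v_A(\Theta)}\le2e^a.\tag{10}$$

Let $\pi_A$ be the law of $\operatorname{Re}H-m_A$, weighted by $e^{C_0|w|^2/d}\mathbf 1\{|w|\le w_0\}$. Combining (7), (9), Lemma 8 and part 4 of Lemma 7,
$$|\sigma_A*\omega_{J_0}^\circ|\le(CR^{-K})^a\,\omega_{J_0\cup A}*\pi_A+\exp(-d^{1-8\eta}).$$
Average this over the mixture for $J\setminus A$. The corresponding mixture of the $c_*^a\,\omega_{J_0\cup A}$ is part of $\tilde p$, arising when all indices in $A$ choose $\gamma$. Hence
$$|\sigma_A*\tilde\mu_{J\setminus A}^{\,\circ}|\le(C_1R^{-K})^a\,\tilde p*\pi_A+2\exp(-d^{1-8\eta}).$$

Define $\pi=\sum_A(C_1R^{-K})^a\pi_A$, the sum running over all sets of noise indices with $1\le a\le a_0$. By (10) its mass is at most $\sum_{a\ge1}(Cd^{-L'-1})^a\le d^{-L'}$. There are at most $d^{a_0+1}$ such sets, so all the additive errors, including $|p-p^\circ|$, total at most $e^{-a_0}$. ∎

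### A.3. The law of the history

The next lemma uses the fact that the history constrains each surviving column separately. It is an analogue of the rectangle property of communication protocols [Kushilevitz and Nisan, 1997]. Here $f$ denotes the expectation over the $g_j$ only.

**Lemma 11.** *There are $\kappa=\kappa(\rho)>0$ and a positive measure $\mathbb M$, of mass at most $d^{3N}$, on a space of records with the following properties. Each record determines a history, a point $t\in E$ and a density $p$ of the kind in Lemma 10. Moreover,*
$$\int p(t-h)\,d\mathbb M\le1\qquad\text{for all }h\in E,\tag{11}$$
$$\Bigl|f(M+h)-\int\varphi\,p(t-h)\,d\mathbb M\Bigr|\le2e^{-d}\qquad\text{for }|h|\le d\text{ and every }\varphi.\tag{12}$$

*Proof.* With offset $M+h$, the procedure is shown the matrix
$$M+\sum_j(\Pi+b_jb_j^\top)+z,\qquad z=h+\sum_j\Phi_j(g_j).$$
Let $\rho d/4\le|J|\le m-d_0$. Given $z$, consider the run that is shown this matrix but deletes only among the columns outside $J$. Its survival set $\Omega$ has sections $\Omega_j=\{g\in V:g+b_j\in\Omega\}$, which are functions of $(z,g_{J^c})$. All of $J$ survives the actual run exactly when $g_j\in\Omega_j$ for every $j\in J$, and then the two histories agree.

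Put $t=z-\sum_{J^c}\Phi_j(g_j)$, and let $\bar p$ be the continuous density of the convolution of the restrictions $\gamma|_{\Omega_j}$, $j\in J$. For measurable $\chi\ge0$,
$$\mathbb E\Bigl[\chi(z,g_{J^c})\prod_J\mathbf 1\{g_j\in\Omega_j\}\Bigr]=\iint\chi(z,g_{J^c})\,\bar p(t-h)\,dz\,\gamma(dg_{J^c}).\tag{13}$$
Because $\Omega_j$ depends on $z$, the version of $\bar p$ matters. To verify (13), split $J$ into halves $J_1,J_2$ with $|J_1|\ge|J_2|$. Disintegrate $g_{J_2}$ along $\sum_{J_2}\Phi_j(g_j)$, change this variable to $z$, and integrate over $g_{J_1}$ with $z$ fixed. The result is the convolution of the two bounded sub-probability densities for $J_1$ and $J_2$, evaluated at $t-h$. That convolution is continuous and does not depend on the versions of its factors. By Lemma 7 it also satisfies $\bar p\le C\prod_{J_1}\gamma(\Omega_j)$.

Let $J^*$ be the set of survivors whose sections have measure at least $\kappa$. There are at least $\rho d/2$ survivors. If $|J^*|<\rho d/4$, some set $J$ of $\lceil\rho d/4\rceil$ survivors therefore has all its sections of measure less than $\kappa$. By (13) and a union bound,
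$$\mathbb P\bigl(|J^*|<\rho d/4,\ |z|\le d^2\bigr)\le2^d(2d^2)^N\,C\kappa^{\rho d/8}\le e^{-d}$$
for a small constant $\kappa$. For $|h|\le d$, the Gaussian operator norm bound used in Lemma 6 gives $\mathbb P(|z|>d^2)\le e^{-d}$.

The event $\{J^*=J\}$ is the intersection of $\{g_j\in\Omega_j\text{ for all }j\in J\}$ with an event $\mathcal E_J$ determined by $(z,g_{J^c})$. On $\mathcal E_J$ we have $\gamma(\Omega_j)\ge\kappa$ for all $j\in J$. Take the records to be the triples $(J,z,g_{J^c})$, and put
$$d\mathbb M=\mathbf 1\{|z|\le d^2\}\,\mathbf 1_{\mathcal E_J}\prod_J\gamma(\Omega_j)\,dz\,\gamma(dg_{J^c}),\qquad p=\frac{\bar p}{\prod_J\gamma(\Omega_j)}.$$
For each fixed $z$ the total weight is at most one, since it sums the probabilities of the disjoint events $\{J^*=J\}$ in a run that is shown that fixed $z$. So $\mathbb M$ has mass at most $(2d^2)^N\le d^{3N}$. Summing (13) over $J$ gives (11) and (12). ∎

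### A.4. Completion of the proof

Apply Lemma 10 with $L'$ large compared with $L$. The number $\bar N=\sup_h\int\tilde p(t-h)\,d\mathbb M$ is finite, because $\tilde p\le C$. Since $\pi$ is the same for every record,
$$\int|p-\tilde p|(t-h)\,d\mathbb M\le d^{-L'}\bar N+d^{3N}e^{-a_0}\qquad\text{for all }h.$$
The last term is smaller than any power of $d$. Together with (11), this forces $\bar N\le2$. We may therefore replace $p$ by $\tilde p$ in (12), at a cost of $O(d^{-L'})$.

Write out the mixture $\tilde p(t-h)$ as an integral of terms $\omega_{J_0}(u-h)$, and discard those with $|u|>c_1d$. By part 3 of Lemma 7, this costs at most $d^{3N}e^{-cd}$ when $|h|\le c_1d/2$. We obtain a positive measure $\mathbb M'$, supported on $|u|\le c_1d$, for which
$$\tilde f(h)=\int\varphi\,\omega_{J_0}(u-h)\,d\mathbb M',\qquad\mathcal N(h)=\int\omega_{J_0}(u-h)\,d\mathbb M'$$
satisfy
$$|\tilde f(h)-f(M+h)|+|\mathcal N(h)-1|\le Cd^{-L'}\qquad\text{for }|h|\le c_1d/2.\tag{14}$$

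Fix $h_0$ with $|h_0|\le\sqrt d$. By part 1 of Lemma 7, every partial derivative of $\mathcal N$ of fixed order is bounded on the ball in (14). Finite differences with step $d^{-L'/(s+1)}$ then show that its partial derivatives of order $s\ge1$ at $h_0$ are $O(d^{-L'/(s+1)})$. For $L'$ large enough,
$$|\nabla^{2s}\mathcal N(h_0)|\le d^{-s}\qquad(1\le s\le L).\tag{15}$$

Put $d\mathbb Q=\omega_{J_0}(u-h_0)\,d\mathbb M'$ and $\Lambda(h)=\omega_{J_0}(u-h_0-h)/\omega_{J_0}(u-h_0)$. Define
$$\tau_s^2=\sup_{|\Xi|=1}\int\langle\nabla^s\Lambda(0),\Xi\rangle^2\,d\mathbb Q,$$
where $\Xi$ ranges over symmetric tensors of order $s$. Then $\tau_0^2\le2$, and $|\nabla^s\tilde f(h_0)|\le\tau_0\tau_s$ by the Cauchy–Schwarz inequality.

With $B(h,h')=\log\Lambda(h+h')-\log\Lambda(h)-\log\Lambda(h')$, we have
$$\Lambda(h)\Lambda(h')=\Lambda(h+h')+\Lambda(h)\Lambda(h')\bigl(1-e^{B(h,h')}\bigr).\tag{16}$$
The derivative $\nabla_h^k\nabla_{h'}^lB(0,0)$ vanishes unless $k,l\ge1$, in which case it equals $\nabla^{k+l}\log\Lambda(0)$. Regard it as a bilinear form on $E^{\otimes k}\times E^{\otimes l}$. It is an $N^{k-1}\times N^{l-1}$ array of blocks, each of operator norm at most $Cd^{1-k-l}$ by Lemma 7. Its operator norm is thus at most
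$$CN^{(k+l-2)/2}d^{1-k-l}\le Cd^{-(k+l)/2}.$$
The derivatives of $1-e^B$ at the origin are finite sums of tensor products of these forms, so they obey the same bound and also vanish unless $k,l\ge1$.

Differentiate (16) $s$ times in each variable at the origin, pair with $\Xi\otimes\Xi$, and integrate against $\mathbb Q$. The first term on the right gives $\langle\nabla^{2s}\mathcal N(h_0),\Xi\otimes\Xi\rangle$. In the second, the contraction of $\Xi$ with $\nabla^{s-k}\Lambda(0)$ has $L^2(\mathbb Q)$ norm at most $\tau_{s-k}$, as one sees by summing over the slices of $\Xi$. By (15),
$$\tau_s^2\le d^{-s}+C\sum_{k,l=1}^sd^{-(k+l)/2}\,\tau_{s-k}\tau_{s-l}.$$
Induction gives $\tau_s\le Cd^{-s/2}$ for $s\le L$.

Consequently $|\nabla^s\tilde f|\le Cd^{-s/2}$ on the ball $|h|\le\sqrt d$. On that ball, Taylor's theorem and (14) give the required expansion with $F_s=\nabla^s\tilde f(0)/s!$. Outside it the bound is automatic, since $0\le f\le1$ and $|F_s|\le Cd^{-s/2}$. Finally, average over the seed, the labels and $(b_j)$, taking $F_s=0$ on the event of probability $O(d^{-L})$ where Lemma 6 fails. This proves Proposition 5. ∎
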